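# Sharp Feasibility Rates for Projected Stochastic Momentum Methods for Nonlinear Equality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** New guarantees are proved for the projected stochastic Adam and heavy-ball SQP methods of Wang, Piermarini, Zhu, and Curtis. After $K$ iterations in dimension $n$, the existing theorem for Adam yields $\mathcal O(n\log K/\sqrt K)$ for both the mean squared projected gradient and the mean constraint violation. It requires bounded gradient estimates and $\beta_2\to1$. With retuned inputs, the same iteration is shown to attain $\mathcal O(K^{-1/2})$ for the first quantity and, apart from a geometrically decaying effect of the initial point, $\mathcal O(K^{-3/2})$ for the second. Bounded variance suffices, the dimension does not appear, and $\beta_2$ and the offset $\epsilon$ may be fixed arbitrarily. The effect of momentum is also determined up to constant factors. At this stationarity rate, the best worst-case violation is of order $(1-\beta_1)/K$ for $1-\beta_1\gtrsim K^{-1/2}$, and no SQP method improves on $K^{-3/2}$.

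## 1 Introduction

Stochastic sequential quadratic programming (SQP) methods [3] minimize a noisy objective while steering toward feasibility through linearized constraints. Wang, Piermarini, Zhu, and Curtis [13] equipped them with heavy-ball [11] and Adam [8] updates built from projected gradient estimates. Their main result [13, Theorem 3.2], modeled on [5], bounds a combination of the mean squared projected gradient and the mean constraint violation. With $\alpha=K^{-1/2}$ and $\beta_2=1-1/K$, it gives $\mathcal O(n\log K/\sqrt K)$ for each. For fixed $\beta_2$, the bound does not tend to zero.

The first contribution of this paper is a stronger theorem for that iteration. We obtain the rates $K^{-1/2}$ for stationarity and $K^{-3/2}$ for feasibility, the latter from a feasible start or after $\mathcal O(\log K)$ initial iterations. The result needs no sure bound on the noise, has no factor of $n$ or $\log K$, and holds for every fixed $\beta_2$ and $\epsilon$. A second tuning gives the same rates within the input ranges of [13].

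The second contribution is a matching pair of bounds on what momentum accomplishes. If the mean squared projected gradient is to be of order $\tau^2\ge K^{-1/2}$, and $1-\beta_1\gtrsim1/(\tau^2K)$, then the best worst-case mean violation of either method is of order
$$
\frac1{\tau^2K^2}+\frac{1-\beta_1}{\tau^4K^2}.\tag{1}
$$
Thus momentum improves feasibility by a factor as large as $\sqrt K$, whereas no fixed $\beta_1$ changes the order. Our constants for Adam are polynomial in $1/(\epsilon(1-\beta_2))$, while those of [13] depend logarithmically on $\epsilon$. The new bound therefore improves the attainable rates, but is not smaller for every choice of inputs.

For general constraints, the closest work is that of O'Neill [9] and O'Neill and Tang [10]. They obtain the rates $K^{-1/2}$ and $K^{-1}$ by giving the normal and tangential steps different step sizes, an idea that we adopt. On the Stiefel manifold, Zeng, Deng, Ge, and Ye [15] combine separate step sizes with orthogonalized momentum. They prove a $K^{-1/4}$ rate for an *unsquared* stationarity measure and, after a logarithmic burn-in, a residual quadratic in the tangential step size. For the step size $K^{-3/4}$ customary with normalized momentum [4], this is also $K^{-3/2}$. However, steps of that length take order $K^{3/4}$ iterations to leave a neighborhood of a nonstationary point, so they cannot give better than $K^{-1/4}$ in the squared measure of [13]. Normalized momentum SQP is analyzed asymptotically in [12].

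Without constraints, the stationarity rate $K^{-1/2}$ is optimal [2] and is known for Adam without logarithms; see [7] and its references. Our analysis borrows the treatment of momentum as a gradient tracker from [4, 6], the comparison of consecutive scalings through the offset from [14], and the idea of an invariant neighborhood of the feasible set from [1]. That a large $\beta_1$ permits any $\beta_2$ in the unconstrained setting is due to [6].

### 1.1 Outline

The problem, algorithms, and assumptions are given in §2. The guarantees are proved in §3 and shown to be sharp in §4. We conclude in §5.

## 2 Problem Formulation and Projected Momentum Framework

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and consider
$$
\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad c(x)=0,
$$
where $\nabla f$ is available through stochastic estimates. Write $J=\nabla c^T$, $J^\dagger=J^T(JJ^T)^{-1}$, $P=I-J^\dagger J$, and $p=P\nabla f$. Where $J$ has full row rank, first-order optimality means $p(x)=0$ and $c(x)=0$. A subscript $k$ on these functions denotes evaluation at $x_k$. The norm $\|\cdot\|$ is Euclidean, $\circ$ is the componentwise product, and $e$ is the vector of ones.

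**Algorithm 1** (projected stochastic heavy-ball and Adam SQP [13]). The inputs are deterministic: $x_1$, positive $\alpha$, $\epsilon$, $\{\rho_k\}$, $\{h_k\}$, and $\beta_1,\beta_2\in[0,1)$. Set $r_0=s_0=0$. For $k=1,2,\dots$:

1. Obtain $g_k\approx\nabla f(x_k)$. Set $v_k=-\rho_kJ_k^\dagger c_k$, $u_k=-h_k^{-1}P_kg_k$, and $r_k=\beta_1r_{k-1}+u_k$.
2. For heavy-ball, set $d_k=v_k+P_kr_k$. For Adam, set
$$
s_k=\beta_2s_{k-1}+u_k\circ u_k,\quad \eta_k=(1-\beta_1)\sqrt{\tfrac{1-\beta_2^k}{1-\beta_2}},\quad d_k=v_k+\eta_kP_k\operatorname{diag}(s_k+\epsilon e)^{-1/2}r_k.
$$
3. Set $x_{k+1}=x_k+\alpha d_k$.

In [13], the inputs satisfy $\alpha\le1$, $\rho_k\le1$, and $\beta_1<\beta_2$. We require instead that $\theta_k:=\alpha\rho_k\le1$. As in [13], $h_k\in[h_{\min},h_{\max}]\subset(0,\infty)$, and we let $H:=h_{\max}/h_{\min}$.

With $\mu_k:=-(1-\beta_1)h_{\min}r_k$, both methods take the form
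$$
x_{k+1}=x_k-\theta_kJ_k^\dagger c_k-w_k,\qquad w_k:=P_kD_k\mu_k,\qquad D_k:=\gamma_kB_k.\tag{2}
$$
For heavy-ball, $B_k=I$ and $\gamma_k=\gamma:=\alpha/((1-\beta_1)h_{\min})$. For Adam,
$$
B_k=\operatorname{diag}(e+s_k/\epsilon)^{-1/2},\quad \gamma_k=\gamma\sqrt{1-\beta_2^k},\quad \gamma:=\alpha/\lambda,\quad \lambda:=h_{\min}\sqrt{\epsilon(1-\beta_2)}.
$$
In either case, $0\prec B_k\preceq I$ and $\gamma_k\le\gamma$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $g_1,\dots,g_{k-1}$.

**Assumption 2.1.** There are a set $\mathcal X\subseteq\mathbb R^n$, a number $f_{\inf}$, and positive constants $\kappa,\kappa_c,\sigma,L_f,L_J,L_p,M$ with the following properties.

(a) On $\mathcal X$, one has $f\ge f_{\inf}$, $\|\nabla f\|\le\kappa$, $\|c\|_1\le\kappa_c$, and $JJ^T\succeq\sigma^2I$.

(b) Whenever the segment $[x,x+d]$ lies in $\mathcal X$,
$$
f(x+d)\le f(x)+\nabla f(x)^Td+\tfrac12L_f\|d\|^2,
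$$
$$
\|c(x+d)\|_1\le\|c(x)+J(x)d\|_1+\tfrac12L_J\|d\|^2,\qquad \|p(x+d)-p(x)\|\le L_p\|d\|.
$$

(c) The noise $\xi_k:=P_kg_k-p_k$ satisfies $\mathbb E[\xi_k|\mathcal F_k]=0$ and $\mathbb E[\|\xi_k\|^2|\mathcal F_k]\le M^2$.

(d) In every run, $\mathcal X$ contains all segments $[x_k,x_{k+1}]$.

This follows from [13, Assumption 3.1]; see (9), (10), and Lemma 3.1 there. Our set $\mathcal X$ need not be convex, and Proposition 3.1 gives conditions under which (d) is automatic. Let $G:=(\kappa^2+M^2)^{1/2}$, so that $\mathbb E[\|P_kg_k\|^2|\mathcal F_k]\le G^2$. The next condition follows from [13, Assumption 3.2] and is used only where explicitly mentioned.

**Assumption 2.2.** In every run, $\|P_kg_k\|_\infty\le G$ for all $k$.

To isolate the effect of the initial violation, define
$$
\bar c_k:=\|c_1\|_1\prod_{j<k}(1-\theta_j/2),\qquad \zeta_k:=\max\{0,\|c_k\|_1-\bar c_k\}.
$$
Our measures of stationarity and feasibility are
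$$
S_K:=\frac1K\sum_{k=1}^K\mathbb E\|p_k\|^2,\qquad C_K:=\frac1K\sum_{k=1}^K\mathbb E\zeta_k.
$$
If $c_1=0$, then $C_K$ is exactly the mean violation considered in [13]. In general, if $\theta_k\ge\theta_{\min}>0$, that mean is at most $C_K+2\|c_1\|_1/(\theta_{\min}K)$, and a contribution of $\|c_1\|_1/K$ is unavoidable. If the first $\lceil4\log K/\theta_{\min}\rceil$ terms are omitted from the sum, the bound becomes $C_K+\|c_1\|_1/K^2$.

## 3 Analysis of the Stochastic Momentum-based Algorithms

Define
$$
L:=\max\{L_p,\,2L_f+\kappa L_J/\sigma\},\quad R:=2\|c_1\|_1/\sigma,\quad \Delta:=f(x_1)-f_{\inf}+\kappa R+LR^2+\|p_1\|^2/L.
$$
Throughout §§3.1–3.3, Assumption 2.1 holds and the inputs satisfy
$$
0<\theta_{\min}\le\theta_k\le\min\{1,\sigma^2/(L_J\kappa_c)\}\quad\text{for all }k,\tag{3}
$$
$$
8HL\gamma\le1-\beta_1.\tag{4}
$$
Fix $K\in\mathbb N$. Sums without limits run over $k=1,\dots,K$, and in proofs we write $\beta=\beta_1$. Let
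$$
W:=\sum\|w_k\|^2,\qquad Q:=\sum p_k^TD_kp_k,\qquad V:=\frac1K\sum\mathbb E[p_k^TB_kp_k].
$$
The guarantees are expressed through
$$
A:=\frac\Delta{\gamma K}+L\gamma M^2,\qquad \overline W:=\frac{8\gamma\Delta}K+4H\gamma^2(1-\beta_1)M^2.
$$
All expectations below are finite, since $\|p_k\|\le\kappa$ and $\|w_k\|\le\gamma\|\mu_k\|$.

### 3.1 Estimates Common to Both Methods

We first control the violation by $W$. We also split each step length into a summable deterministic part and a square-summable random part. This prevents the long initial normal steps from spoiling the momentum estimates.

**Lemma 3.1.** In every run, $\sum\theta_k\zeta_k\le L_JW$. Moreover, $\|x_{k+1}-x_k\|\le\ell_k+\hat\ell_k$ for nonnegative numbers such that $\ell_k$ is deterministic, $\sum\ell_k\le R$, and $\sum\hat\ell_k^2\le2W$. Finally,
$$
\sum p_k^TD_k\mu_k\le\Delta+LW.\tag{5}
$$

*Proof.* The two step components in (2) are orthogonal, $J_k(x_{k+1}-x_k)=-\theta_kc_k$, and $\|J_k^\dagger c_k\|\le\|c_k\|_1/\sigma$. By (3),
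$$
\begin{aligned}
\|c_{k+1}\|_1&\le(1-\theta_k)\|c_k\|_1+\tfrac12L_J\big(\theta_k^2\|c_k\|_1^2/\sigma^2+\|w_k\|^2\big)\\
&\le(1-\theta_k/2)\|c_k\|_1+\tfrac12L_J\|w_k\|^2.
\end{aligned}\tag{6}
$$
Hence $\zeta_{k+1}\le(1-\theta_k/2)\zeta_k+\frac12L_J\|w_k\|^2$. Summing and using $\zeta_1=0$ gives the first claim.

Take $\ell_k:=\theta_k\bar c_k/\sigma$ and $\hat\ell_k:=(\theta_k^2\zeta_k^2/\sigma^2+\|w_k\|^2)^{1/2}$. The bound on the step follows from $\|c_k\|_1\le\bar c_k+\zeta_k$. Since $\theta_k\bar c_k=2(\bar c_k-\bar c_{k+1})$, one has $\sum\ell_k\le R$. Since $\theta_k\zeta_k/\sigma^2\le1/L_J$, the first claim gives $\sum\hat\ell_k^2\le2W$.

Lastly, Assumption 2.1 gives
$$
f(x_{k+1})\le f(x_k)+\kappa\theta_k\|c_k\|_1/\sigma-p_k^TD_k\mu_k+L_f(\ell_k^2+\hat\ell_k^2).
$$
Therefore $\sum p_k^TD_k\mu_k\le f(x_1)-f_{\inf}+\kappa R+\kappa L_JW/\sigma+L_f(R^2+2W)$, which implies (5). ∎

Next, the momentum vector is separated into a multiple of the current projected gradient, a lag, and averaged noise.

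**Lemma 3.2.** Let $a_k:=h_{\min}/h_k$, $z_0:=0$, and $z_k:=\beta_1z_{k-1}+(1-\beta_1)a_k\xi_k$. Then $\mu_k=\omega_kp_k+b_k+z_k$, where $\omega_k\in[1/H,1]$,
$$
\mathbb E\|z_k\|^2\le M^2\min\{1-\beta_1,(1-\beta_1)^2k\},\qquad \sum\|b_k\|^2\le\frac{3L\Delta}{1-\beta_1}+\frac{6L^2W}{(1-\beta_1)^2}.
$$

*Proof.* Set $\omega_0=1$, $p_0=p_1$, $b_0=-p_1$, and
$$
\omega_k=\beta\omega_{k-1}+(1-\beta)a_k,\qquad b_k=\beta b_{k-1}+\beta\omega_{k-1}(p_{k-1}-p_k).
$$
The decomposition follows by induction from $\mu_k=\beta\mu_{k-1}+(1-\beta)a_k(p_k+\xi_k)$. Orthogonality of martingale differences gives $\mathbb E\|z_k\|^2\le(1-\beta)^2M^2\sum_{j=0}^{k-1}\beta^{2j}$, and thus the first bound. For the second,
$$
\|b_k\|\le\beta^k\|p_1\|+L\sum_{j<k}\beta^{k-j}\ell_j+L\sum_{j<k}\beta^{k-j}\hat\ell_j.
$$
By Young's convolution inequality, the three sequences on the right have squared $\ell_2$ norms at most $\|p_1\|^2/(1-\beta)$, $L^2R^2/(1-\beta)$, and $2L^2W/(1-\beta)^2$. It remains to use $\|p_1\|^2+L^2R^2\le L\Delta$. ∎

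The following lemma shows that momentum shortens the tangential steps. It is the source of the improved feasibility rate.

**Lemma 3.3.** One has
$$
\mathbb EW\le K\overline W,\qquad C_K\le\frac{L_J\overline W}{\theta_{\min}},\qquad \frac{\mathbb EQ}{\gamma K}\le\frac{4H\Delta}{\gamma K}+2H^2(1-\beta_1)M^2.
$$

*Proof.* Lemma 3.2 yields the identity
$$
2\omega_kp_k^TD_k\mu_k=\omega_k^2p_k^TD_kp_k+\mu_k^TD_k\mu_k-(b_k+z_k)^TD_k(b_k+z_k).
$$
Since $\|w_k\|^2\le\gamma\mu_k^TD_k\mu_k$, dividing by $2\omega_k$ and applying (5) gives
$$
\frac Q{2H}+\frac W{2\gamma}\le\Delta+LW+H\gamma\sum(\|b_k\|^2+\|z_k\|^2).
$$
By (4) and Lemma 3.2, $LW\le W/(8\gamma)$ and $H\gamma\sum\|b_k\|^2\le3\Delta/8+3W/(32\gamma)$. Consequently,
$$
\frac{\mathbb EQ}{2H}+\frac{\mathbb EW}{4\gamma}\le2\Delta+H\gamma(1-\beta)KM^2.
$$
This proves the first and third bounds. The second follows from the first and Lemma 3.1. ∎

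The bound on $Q$ just proved is small only when $\beta_1$ is near one. For other values we exploit cancellation in the noise.

**Lemma 3.4.** Suppose that $|B_k-B_{k-1}|\le\delta_kB_{k-1}$ entrywise for all $k$, where $\delta_k\in[0,1]$ and $\mathbb E[\delta_k|\mathcal F_k]\le\nu\le1/2$. Then
$$
\frac{\mathbb EQ}{\gamma K}\le22H^2A+3HM\sqrt V\Big(\sqrt\nu+\frac\nu{\sqrt{1-\beta_1}}\Big).
$$

*Proof.* Let $T_k:=\mathbb E[p_k^TB_kz_k]$, so $T_0=0$. Because $p_k$, $B_{k-1}$, and $z_{k-1}$ are $\mathcal F_k$-measurable,
$$
T_k=\beta T_{k-1}+\beta\,\mathbb E[(p_k-p_{k-1})^TB_{k-1}z_{k-1}]+\mathbb E[p_k^T(B_k-B_{k-1})z_k].\tag{7}
$$
By Lemmas 3.1 and 3.2 and the Cauchy–Schwarz inequality, the absolute values of the middle terms sum to at most
$$
L\sum\mathbb E[(\ell_k+\hat\ell_k)\|z_k\|]\le LRM(1-\beta)\sqrt K+LM\sqrt{2K(1-\beta)\mathbb EW}.
$$
Put $\pi_k:=(p_k^TB_{k-1}p_k)^{1/2}$. The integrand of the last term in (7) has absolute value at most $\delta_k\pi_k(\|z_{k-1}\|+(1-\beta)\|\xi_k\|)$. Conditioning on $\mathcal F_k$ and using $\delta_k^2\le\delta_k$, its expectation is at most
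$$
\mathbb E\big[\pi_k\big(\nu\|z_{k-1}\|+(1-\beta)\sqrt\nu M\big)\big]\le M\sqrt{\mathbb E\pi_k^2}\,\big(\nu\sqrt{1-\beta}+(1-\beta)\sqrt\nu\big).
$$
Also, $\mathbb E[p_k^TB_kp_k|\mathcal F_k]\ge(1-\nu)\pi_k^2$, so $\sum\sqrt{\mathbb E\pi_k^2}\le K\sqrt{2V}$. Summing absolute values in (7) now gives
$$
\sum|T_k|\le LRM\sqrt K+LM\sqrt{\frac{2K\,\mathbb EW}{1-\beta}}+KM\sqrt{2V}\Big(\sqrt\nu+\frac\nu{\sqrt{1-\beta}}\Big).\tag{8}
$$
Lemma 3.3 and (4) imply
$$
\frac{L\,\mathbb EW}{\gamma(1-\beta)}\le4HKA.\tag{9}
$$
The first term on the right of (8) is at most $(LR^2/\gamma+L\gamma KM^2)/2\le KA/2$. By (9) and $L\gamma M^2\le A$, the second is at most $\sqrt{8H}KA$. Together they are at most $4HKA$.

Next, Lemma 3.2 and Young's inequality give
$$
p_k^TD_k\mu_k\ge\frac1{2H}p_k^TD_kp_k-\frac{H\gamma}2\|b_k\|^2+\gamma_kp_k^TB_kz_k.
$$
Since $\gamma_k\le\gamma$ is deterministic, (5) implies
$$
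\frac{\mathbb EQ}{2H\gamma}\le\frac\Delta\gamma+\frac{L\,\mathbb EW}\gamma+\frac H2\sum\mathbb E\|b_k\|^2+\sum|T_k|.
$$
By (4), (9), and Lemma 3.2, the first three terms on the right are at most $KA$, $4HKA$, and $2HKA$. Inserting (8) and multiplying by $2H/K$ finishes the proof. ∎

### 3.2 Projected Stochastic Heavy-Ball SQP

For heavy-ball, the scaling is constant and the guarantee is immediate.

**Theorem 3.1.** Under Assumption 2.1, (3), and (4), the heavy-ball method satisfies
$$
S_K\le22H^2\Big(\frac\Delta{\gamma K}+L\gamma M^2\Big)
$$
and
$$
C_K\le\frac{L_J}{\theta_{\min}}\Big(\frac{8\gamma\Delta}K+4H\gamma^2(1-\beta_1)M^2\Big).\tag{10}
$$

*Proof.* Here $S_K=\mathbb EQ/(\gamma K)$. Apply Lemma 3.4 with $\nu=0$, and Lemma 3.3. ∎

For a given $\gamma$, raising $\beta_1$ to the limit allowed by (4) leaves the stationarity bound unchanged and lowers the feasibility bound.

### 3.3 Projected Stochastic Adam SQP

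For Adam, we must account for the dependence of $B_k$ on the noise. Let $\chi:=(1+G^2/\lambda^2)^{1/2}$ and
$$
U:=44H^2A+36H^2\chi^4M^2\big(1-\max\{\beta_1,\beta_2\}\big)+\frac{2\kappa^2}{K(1-\beta_2)}.
$$
By the definition of $\lambda$,
$$
\mathbb E\big[\|u_k\|^2/\epsilon\,\big|\,\mathcal F_k\big]\le(1-\beta_2)G^2/\lambda^2.\tag{11}
$$

**Lemma 3.5.** The Adam method satisfies $V\le U$.

*Proof.* Since $1\le\sqrt{1-\beta_2^k}+\beta_2^k$ and $p_k^TB_kp_k\le\kappa^2$,
$$
V\le\frac{\mathbb EQ}{\gamma K}+\frac{\kappa^2}{K(1-\beta_2)}.\tag{12}
$$
Set $\nu:=\chi^2(1-\beta_2)$. If $\beta_1\ge\beta_2$ or $\nu>1/2$, then $1-\beta_1\le2\chi^2(1-\max\{\beta_1,\beta_2\})$, and the claim follows from (12) and Lemma 3.3.

Suppose instead that $\beta_1<\beta_2$ and $\nu\le1/2$, so that $\beta_2\ge1/2$. For $\psi(t):=(1+t)^{-1/2}$ and $t,y\ge0$,
$$
(1-\min\{1,y\})\psi(t)\le\psi(y)\psi(t)\le\psi(\beta_2t+y)\le\beta_2^{-1/2}\psi(t)\le(2-\beta_2)\psi(t).
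$$
Take $t=s_{k-1,i}/\epsilon$ and $y=u_{k,i}^2/\epsilon$ for each component $i$. With (11), this shows that Lemma 3.4 applies with
$$
\delta_k=\max\big\{1-\beta_2,\ \min\{1,\|u_k\|^2/\epsilon\}\big\}.
$$
Since $\sqrt\nu+\nu/\sqrt{1-\beta_1}\le2\chi^2\sqrt{1-\beta_2}$, we obtain
$$
\frac{\mathbb EQ}{\gamma K}\le22H^2A+6H\chi^2M\sqrt{V(1-\beta_2)}\le22H^2A+\frac V2+18H^2\chi^4M^2(1-\beta_2).
$$
Substitution in (12) proves the claim. ∎

Removing the weights $B_k$ from $V$ leads to our main theorem.

**Theorem 3.2.** Suppose that Assumption 2.1, (3), and (4) hold. For any $\beta_2\in[0,1)$ and $\epsilon>0$, the Adam method satisfies the feasibility bound (10) and each of the following.

(a) $S_K\le U+\kappa^2G^2/(2\lambda^2)$.

(b) For every integer $N\ge0$,
$$
S_K\le16\chi U+\kappa^2\beta_2^{N+1}+15L^2\Big(\frac{NR^2}K+2N^2\overline W\Big).
$$

(c) If Assumption 2.2 also holds, then $S_K\le\chi U$.

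*Proof.* Bound (10) is contained in Lemma 3.3. Let $Y_k:=\|s_k\|_1/\epsilon$, so that $\mathbb EY_k\le G^2/\lambda^2\le\chi^2$ by (11). Since $1-(1+t)^{-1/2}\le t/2$, one has $\|p_k\|^2\le p_k^TB_kp_k+\kappa^2Y_k/2$. With Lemma 3.5, this gives (a). Under Assumption 2.2, $\|s_k\|_\infty/\epsilon\le G^2/\lambda^2$ in every run. Hence $B_k\succeq I/\chi$, which gives (c).

For (b), fix $k$, put $j=j(k):=\max\{1,k-N\}$, and write $Y_k=Y'+Y''$, where
$$
Y':=\sum_{l=j}^k\beta_2^{k-l}\|u_l\|^2/\epsilon,\qquad Y'':=\beta_2^{k-j+1}Y_{j-1}.
$$
Note that $Y''=0$ if $j=1$. By (11) and Markov's inequality,
$$
\mathbb P(Y'\le4\chi^2\,|\,\mathcal F_j)\ge\tfrac34,\qquad \mathbb P(Y''>4\chi^2)\le\tfrac14\beta_2^{N+1}.
$$
When both $Y'$ and $Y''$ are at most $4\chi^2$, one has $B_k\succeq I/(3\chi)$. As $p_j$ is $\mathcal F_j$-measurable,
$$
\tfrac34\mathbb E\|p_j\|^2\le\mathbb E\big[\|p_j\|^2\mathbf 1_{\{Y'\le4\chi^2\}}\big]\le\tfrac14\kappa^2\beta_2^{N+1}+6\chi\,\mathbb E[p_k^TB_kp_k]+2\,\mathbb E\|p_k-p_j\|^2.
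$$
Using $\|p_k\|^2\le2\|p_j\|^2+2\|p_k-p_j\|^2$, it follows that
$$
\mathbb E\|p_k\|^2\le16\chi\,\mathbb E[p_k^TB_kp_k]+\kappa^2\beta_2^{N+1}+\tfrac{22}3\mathbb E\|p_k-p_j\|^2.
$$
Each window $\{j(k),\dots,k-1\}$ has at most $N$ indices, and each index lies in at most $N$ windows. Thus Lemma 3.1 gives $\sum\|p_k-p_{j(k)}\|^2\le2L^2(NR^2+2N^2W)$. Averaging over $k$ and applying Lemmas 3.3 and 3.5 proves (b). ∎

We now choose the inputs. Below, $H$ and $\theta_{\min}$ are fixed. The hidden constants depend only on these, on $\Delta$, on the constants in Assumption 2.1, and on the inputs that are described as fixed.

**Corollary 3.1.** Let Assumption 2.1 and (3) hold, and fix any $\beta_2\in[0,1)$, $\epsilon>0$, and $h_{\min}>0$. For $K\ge(8HL)^2$, take $\gamma=K^{-1/2}$ and $1-\beta_1=8HL\gamma$. Then the Adam method satisfies
$$
S_K=\mathcal O(K^{-1/2})\qquad\text{and}\qquad C_K=\mathcal O(K^{-3/2}).
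$$

*Proof.* Here $U=\mathcal O(K^{-1/2})$ and $\overline W=\mathcal O(K^{-3/2})$. Use (10) and Theorem 3.2(b) with $N=\lceil\log K/(1-\beta_2)\rceil$, for which $\beta_2^{N+1}\le1/K$. ∎

**Corollary 3.2.** Let Assumption 2.1 and (3) hold. Let $K^{-1/4}\le\tau\le1$ and $\gamma=1/(\tau^2K)$, and let $\beta_1$ satisfy (4). Then
$$
S_K=\mathcal O(\tau^2)\qquad\text{and}\qquad C_K=\mathcal O\Big(\frac1{\tau^2K^2}+\frac{1-\beta_1}{\tau^4K^2}\Big)
$$
for the heavy-ball method. The same holds for Adam with $1-\beta_2=L\gamma$ if either (i) $\alpha=1$ and $\lambda=1/\gamma$, or (ii) $\lambda$ is fixed and Assumption 2.2 holds.

*Proof.* One has $1/(\gamma K)=\tau^2$ and $\gamma\le\tau^2\le1$. In both cases $\chi$ is bounded, so $A$ and $U$ are $\mathcal O(\tau^2)$. Apply Theorem 3.1 and Theorem 3.2(a) or (c). ∎

In case (i), $\alpha=1$, $\rho_k\le1$, and $\beta_1<\beta_2$, so all inputs lie in the ranges of [13]. Taking $\tau=K^{-1/4}$ and equality in (4) again gives the rates $K^{-1/2}$ and $K^{-3/2}$, with bounded variance only. The large offset in this case keeps $B_k$ near the identity in expectation. Case (ii) and Corollary 3.1 retain a nontrivial scaling, and use $\rho_k>1$ for large $K$ to keep $\alpha\rho_k$ bounded away from zero.

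### 3.4 Confinement of the Iterates

Finally, Assumption 2.1(d) can be derived when the problem is regular near its feasible set. This covers constraints such as a sphere, whose Jacobian is singular in the convex hull of the feasible set.

**Proposition 3.1.** Suppose that (3) holds and that Assumption 2.1(a,b) holds on $\mathcal X=\{x:\|c(x)\|_1\le\kappa_c\}$. Suppose also that $\|c_1\|_1\le\kappa_c/2$ and $\|w_k\|\le\bar w$ for all $k$, where $L_J\bar w^2\le\theta_{\min}\kappa_c/2$. Then Assumption 2.1(d) holds, and in every run
$$
\|c_k\|_1\le(1-\theta_{\min}/2)^{k-1}\|c_1\|_1+L_J\bar w^2/\theta_{\min}.
$$
Under Assumption 2.2, one may take $\bar w^2=n\gamma^2G^2$. For Adam with $\beta_1\le\beta_2$, one may take $\bar w^2=n\alpha^2(1-\beta_1)/(1-\beta_2)$, whatever the noise and the offset.

*Proof.* Suppose inductively that $\|c_k\|_1\le\kappa_c/2$. Let $t$ be the largest number in $[0,1]$ for which the segment from $x_k$ to $x^t:=x_k+t(x_{k+1}-x_k)$ lies in the closed set $\mathcal X$. As in (6),
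$$
\|c(x^t)\|_1\le(1-t\theta_k/2)\|c_k\|_1+tL_J\bar w^2/2\le\kappa_c/2.
$$
Continuity forces $t=1$, which completes the induction. Iterating (6) gives the displayed bound.

The first choice of $\bar w$ follows from $\|\mu_k\|_\infty\le G$. For the second, the Cauchy–Schwarz inequality gives $r_{k,i}^2\le s_{k,i}/(1-\beta_1)$, and $\eta_k^2\le(1-\beta_1)^2/(1-\beta_2)$. ∎

## 4 Sharpness of the Feasibility Guarantees

We show that both terms in (1) are necessary. The examples start at feasible points, so $C_K$ is the mean violation. They satisfy Assumption 2.1(a,b) on $\{\|c\|_1\le1/4\}$ with absolute constants, and rest on a property of the circle constraint $\varrho(y):=(\|y\|^2-1)/2$ on $\mathbb R^2$.

**Lemma 4.1.** Let $y_1=(1,0)$ and $y_{k+1}=y_k-\theta_k\varrho(y_k)y_k/\|y_k\|^2-w_k$, where $\theta_k\in[0,1]$ and $w_k\perp y_k$. Then $\varrho(y_{k+1})\ge\|w_k\|^2/2$. Moreover, if the polar angle $\vartheta_k\in(-\pi,\pi]$ of $y_k$ satisfies $|\vartheta_k|>1$ for some $k\le K'$, then $\sum_{k=1}^{K'}\varrho(y_k)\ge1/(2K')$.

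*Proof.* The identity $\varrho(y_{k+1})=(1-\theta_k)\varrho(y_k)+\frac12\|y_{k+1}-y_k\|^2$ gives $\varrho(y_k)\ge0$ by induction, and then the first claim. After the radial part of the step, the norm is at least $(\|y_k\|^2+1)/(2\|y_k\|)\ge1$. The step therefore turns $y_k$ through an angle of at most $\|w_k\|$. Under the stated condition, $\sum_{k<K'}\|w_k\|\ge1$, so $\sum_{k<K'}\|w_k\|^2\ge1/K'$. ∎

The first term in (1) cannot be avoided by any method whose steps satisfy a damped linearization of the constraints.

**Theorem 4.1.** Let $c=\varrho$, $f(x)=-(0,1)x$, and $x_1=(1,0)$. Let $\{x_k\}$ be any random sequence with $J_k(x_{k+1}-x_k)=-\theta_kc_k$ and $\theta_k\in[0,1]$. If $K^{-1/2}\le\tau\le1/3$ and $S_K\le\tau^2$, then
$$
C_K\ge\frac1{36\tau^2K^2}.
$$

*Proof.* The sequence has the form in Lemma 4.1, and $\|p_k\|=|\cos\vartheta_k|$. Let $K':=\lceil8\tau^2K\rceil\le9\tau^2K\le K$. If $|\vartheta_k|\le1$ for all $k\le K'$, then $\sum\|p_k\|^2\ge K'/4\ge2\tau^2K$. By Markov's inequality, this event has probability at most $1/2$. Lemma 4.1 then gives $KC_K\ge1/(4K')$. ∎

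The second term describes the effect of insufficient momentum. For Adam with $\beta_1\le\beta_2$, a small offset has a similar effect.

**Theorem 4.2.** Let $K^{-1/4}\le\tau\le1/3$. There is a problem in dimension $2K+1$, with $f(x_1)-f_{\inf}\le1$ and noise satisfying Assumptions 2.1(c) and 2.2 with $M^2=2$, that has the following property. For either method, with $h_k\equiv1$ and any other inputs such that $\theta_k\le1$,
$$
S_K\le\tau^2\quad\Longrightarrow\quad C_K\ge10^{-6}\frac{\Lambda}{\tau^4K^2}.
$$
Here $\Lambda=\max\{1-\beta_1,1/(1+\epsilon)\}$ for Adam with $\beta_1\le\beta_2$, and $\Lambda=1-\beta_1$ otherwise.

*Proof.* Write $x=(t,y^1,\dots,y^K)$ with $t\in\mathbb R$ and $y^j\in\mathbb R^2$. Impose $\varrho(y^j)=0$ for all $j$, and start from $t=0$ and $y^j=(1,0)$. Let $a:=3\tau$ and $\bar t:=1/(2a)$. Define $f(x)=\varphi(t)$, where $\varphi'(t)=-a$ for $t\le\bar t$ and $\varphi'(t)=\min\{0,t-\bar t-a\}$ for $t\ge\bar t$. Then $\varphi(0)-\inf\varphi=(1+a^2)/2\le1$ and $\|p_k\|=|\varphi'(t_k)|$.

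For $k\le K$, let the $t$-component of $g_k$ be $\pm1$ with conditional mean $\varphi'(t_k)$. Let its block $k$ be $(0,\pm1)$ with an independent fair sign, and let its other blocks vanish.

*The scaling.* Denote the $t$-entry of $D_k$ by $\hat\gamma_k$. For heavy-ball, $\hat\gamma_k=\gamma$, and we set $Z=1$. For Adam, let $N_k:=\sum_{l=0}^{k-1}\beta_2^l$. Then $\hat\gamma_k^2=\alpha^2N_k/(N_k+\epsilon)$, and we set $Z=(N_K+\epsilon)/(1+\epsilon)\ge1$. In both cases, $\hat\gamma_k$ is deterministic and nondecreasing. Every other diagonal entry of $D_k$ has square at least $(k/K)Z\hat\gamma_K^2$. For Adam, this holds because the corresponding entry of $s_k$ is at most $1$ and $N_k\ge(k/K)N_K$.

*Stationarity forces a large step size.* Let $\Gamma:=\hat\gamma_K(1-\beta^K)$. For $k\le K$, the number $-t_k$ is a combination of the $t$-components of $g_1,\dots,g_{k-1}$ with deterministic weights in $[0,\Gamma]$. Thus $t_k$ is at most $aK\Gamma$ plus a centered variable of variance at most $K\Gamma^2$. If $\Gamma\le1/(4a^2K)$, then $aK\Gamma\le\bar t/2$, and Chebyshev's inequality gives
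$$
\mathbb P(t_k>\bar t)\le\frac1{a^2K}\le\frac19.
$$
This would imply $S_K\ge8a^2/9>\tau^2$. Hence $\Gamma>1/(36\tau^2K)$.

*A large step size forces violation.* Fix an integer $j\in[K/4,K/2]$. Block $j$ evolves as in Lemma 4.1 and remains at $(1,0)$ until iteration $j$. For $k\ge j$, block $j$ of $\mu_k$ is therefore $\pm(1-\beta)\beta^{k-j}(0,1)$. If $q_k$ denotes the norm of block $j$ of $D_k\mu_k$, then
$$
\sum_{k=j}^{K-1}q_k^2\ge\frac{Z\hat\gamma_K^2}4\cdot\frac{(1-\beta)(1-\beta^{2(K-j)})}{1+\beta}\ge\frac{\Gamma^2}8\cdot\frac{Z(1-\beta)}{1-\beta^K}\ge\frac{\Gamma^2\Lambda}8.
$$
For Adam with $\beta_1\le\beta_2$, the last inequality uses $N_K\ge(1-\beta^K)/(1-\beta)$.

The tangential step in this block has length $q_k|\cos\vartheta_k|$. If $|\vartheta_k|\le1$ for all $k\le K$, then Lemma 4.1 gives $\sum\varrho(y_k^j)\ge\Gamma^2\Lambda/64$. Otherwise it gives $\sum\varrho(y_k^j)\ge1/(2K)$. Since $\Lambda\le1\le\tau^4K$, the sum is at least $\Lambda/(64\cdot36^2\tau^4K^2)$ in both cases. There are at least $K/8$ admissible indices $j$, and $8\cdot64\cdot36^2<10^6$. ∎

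Any constant sequence $\{h_k\}$ reduces to $h_k\equiv1$ by rescaling $\epsilon$ for Adam, or $\alpha$ and $\rho_k$ for heavy-ball. For such sequences and sufficiently small $\tau$, Theorems 4.1 and 4.2 match Corollary 3.2 and establish (1), where the worst case is taken over all dimensions.

In particular, suppose that $S_K=\mathcal O(K^{-1/2})$ is required. Every fixed $\beta_1$ then incurs $C_K=\Omega(1/K)$ in the worst case, even from a feasible start. This includes the constant-step method of [9] with identity Hessian approximations, which is the heavy-ball method with $\beta_1=0$. A dimension-free rate of $K^{-3/2}$ requires $1-\beta_1=\mathcal O(K^{-1/2})$. For Adam with $\beta_1\le\beta_2$ and $h_k\equiv1$, it also requires $\epsilon=\Omega(\sqrt K)$. Case (ii) of Corollary 3.2 attains the rate with exactly these orders.

## 5 Conclusion

With a long first-moment memory and a normal step size that does not vanish, the projected Adam and heavy-ball SQP methods of [13] attain mean-square stationarity $\mathcal O(K^{-1/2})$ and, after a geometric transient, mean violation $\mathcal O(K^{-3/2})$. For Adam, this requires neither bounded noise nor $\beta_2\to1$. The feasibility bound is sharp in $K$, in the stationarity tolerance, and in $\beta_1$. Because the example in Theorem 4.2 has growing dimension, the best feasibility rate of Adam remains open when $n$ and $\epsilon$ are both fixed and $\beta_1<\beta_2$.
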